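\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\epsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}

\title{Recursive Decorrelation of Gaussian Matrix Time Series\\ with Random Block Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bilinear transformation may split a $p\times q$ matrix time series into uncorrelated submatrix series, and each of these may split again under a transformation of its own. We study the irregular segmentations produced by this recursion. The transformations are orthogonal, but the depth, the shapes and the angles are unrestricted. The series is Gaussian and geometrically mixing, with spectrum bounded above and below. The final blocks have at most $m$ entries. Their dynamics are drawn independently, under common moment conditions on the lag-one autocovariances. We give a polynomial-time procedure which, from $\max(p,q)\{m\log(pq)/\eps\}^{O(1)}$ observations, forecasts within $O(\eps)$ per entry of the best predictor of any fixed order. No eigengap is assumed. We also show that order $\max(p,q)$ observations are necessary, so for fixed $m$ and small fixed $\eps$ the sample size is optimal up to logarithmic factors. The class contains square series for which every one-lag predictor of Kronecker rank $o\{pq/\log(pq)\}$ is asymptotically no better than predicting zero.
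\end{abstract}

\noindent{\it Keywords:} Forecasting; Irregular segmentation; Matrix time series; Sample complexity; Semidefinite programming.

\section{Introduction}

Let $X_1,\ldots,X_T$ be observations of a stationary $p\times q$ matrix time series, and put $n=\max(p,q)$. An unrestricted vector autoregression for such data needs $T$ of order $pq$. Models that use the matrix structure to reduce this requirement include bilinear autoregressions (Chen, Xiao and Yang, 2021), matrix factor models (Wang, Liu and Chen, 2019), and covariance models built from a few Kronecker products (Tsiligkaridis and Hero, 2013; Puchkin and Rakhuba, 2024).

Decorrelation takes another route. It keeps all $pq$ coordinates, but transforms them into groups that are uncorrelated at all lags and can be forecast one at a time. Chang, Guo and Yao (2018) developed it for vector series. For matrix series, Virta and Nordhausen (2017) treated scalar sources, while Gao (2020) and Han, Chen, Zhang and Yao (2021) treated the model $X_t=BU_tA^\top$ in which $U_t$ is a regular grid of uncorrelated blocks. Han et al.\ argue that this problem is as hard as a vector problem of dimension $n$ rather than $pq$. Their theory needs $n=o(\sqrt T)$ and an eigengap. The underlying algebraic problem of joint block diagonalization is studied by Maehara and Murota (2011) and Cai and Li (2020).

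Han et al.\ observe in their Remark 1(iii) that a regular grid may be too rigid, and they suggest running the method again on each submatrix. This enlarges the model greatly. Every submatrix acquires its own transformations, so the number of transformation parameters can grow from $p^2+q^2$ to order $npq$. The guarantees known to us concern a single pass, and they cannot simply be iterated. The recursion may have order $p+q$ levels. A split that is valid deep in the recursion may be almost valid at the top, so that no gap separates the two. Even in a balanced recursion, losing a constant factor at each level means losing a power of $n$ overall.

We show that $n$ nevertheless remains the critical sample size. We assume that the splits are orthogonal, that the series is Gaussian and geometrically mixing with spectrum bounded above and below, and that the final blocks are small and have independently drawn dynamics. For scalar blocks, our moment condition says only that the lag-one autocovariances have a common mean and a common variance bounded away from zero. Under these conditions, for \emph{every} recursion, a polynomial-time procedure forecasts almost as well as the oracle once $T$ exceeds $n$ by a polylogarithmic factor (Theorems \ref{th:seg} and \ref{th:for}). No procedure does so for all recursions when $T=o(n)$ (Theorem \ref{th:low}). Neither one pass with small blocks nor a short sum of Kronecker products can approximate all the series covered (Proposition \ref{pr:kron}).

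Two ideas drive the proof. First, we do not try to recover the recursion. We maintain soft submatrices and alternate between splitting them and cleaning them by a convex program. A single energy accounts for both operations, so errors add up instead of multiplying. Second, a quadratic statistic of the autocovariances concentrates uniformly over all sufficiently spread Kronecker products. This holds although those products have about $n^2$ degrees of freedom and there are at most $pq$ random blocks.

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 gives examples. The proofs are in the Appendix.

\section{Methodology}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Projectors are orthogonal, and $P^\perp=I-P$. The vector $x_t\in\mathbb R^p\otimes\mathbb R^q$ stacks the rows of $X_t$, so that $(P\otimes Q)x_t$ corresponds to $PX_tQ$. We take $n\ge2$.

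\subsection{Recursive decorrelation transformations}

A \emph{segmentation tree} is a finite binary tree of nonzero projectors with root $I_p\otimes I_q$. Each internal node $P\otimes Q$ has the children
\[
P\otimes Q',\ \ P\otimes(Q-Q')\qquad\text{or}\qquad P'\otimes Q,\ \ (P-P')\otimes Q,
\]
for some projector $Q'\preceq Q$ or $P'\preceq P$. The leaves $\Pi_k=P_k\otimes Q_k$ are called \emph{blocks}. They are mutually orthogonal and sum to $I$. Their ranks are $m_k\le m$. Our model is that, for some unknown tree,
\begin{equation}\label{model}
X_t=\sum_kP_kX_tQ_k,\quad\text{with the series $P_kX_tQ_k$ mutually uncorrelated at all lags.}
\end{equation}

\begin{remark}
(i) Projectors on different branches need not commute. In general no single pair of row and column bases displays all the blocks.

(ii) Orthogonality is no restriction when $\operatorname{var}(x_t)=I$. In that case $X_tA_1$ and $X_tA_2$ are uncorrelated only if $A_1^\top A_2=0$, and the same argument applies within each submatrix. We do not assume $\operatorname{var}(x_t)=I$.
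\end{remark}

\subsection{Identification}

Let $\Gamma=\E(x_{t+1}x_t^\top+x_tx_{t+1}^\top)/2$. Under \eqref{model} it is the direct sum of symmetric $m_k\times m_k$ matrices $\Gamma_k$. As in the simulations of Han et al., we regard the dynamics of the blocks as drawn independently and then held fixed. Suppose that the $\Gamma_k$ have a common centre $aI$ and scale $\sigma$, in the sense of Assumption \ref{as:dyn} below. Put $\Xi_k=(\Gamma_k-aI)/\sigma$, extend it by zero outside block $k$, and let $\Xi=\sum_k\Xi_k$. For symmetric $H$ and $H'$ define
\begin{equation}\label{g}
g(H,H')=\E\tr(\Xi H\Xi H')=\sum_kg_k(H,H'),\qquad g_k(H,H')=\E\tr(\Xi_kH\Xi_kH'),
\end{equation}
where the expectation is over the dynamics. We write $g(H)=g(H,H)$, and likewise for other bilinear forms.

The form $g$ depends only on the diagonal blocks $\Pi_kH\Pi_k$. For $0\preceq S\preceq I$ the deficit $\tr S-g(S)$ is nonnegative, and it vanishes exactly when $S$ is a sum of blocks; see \eqref{g1}. We therefore look for many small Kronecker products with a small total deficit.

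\subsection{Estimation}\label{sec:est}

Fix $\eps\in(0,1/2)$. For a small constant $c_0$ and a large absolute constant $C_0$, set
\begin{gather*}
\lambda=8\log(pq),\qquad \eta=c_0(\eps/\lambda^3)^8,\qquad \delta=\eta^3,\qquad \mu=\eta^{-3/4},\qquad \gamma=C_0\lambda^2\eta,\\
R=\lceil\eta^{-9/8}\rceil,\qquad N=\lceil nm^{10}\eta^{-35}\rceil .
\end{gather*}
Take $2R+1$ segments of $N+1$ consecutive observations, separated by gaps of length $N$. On each segment compute $(2N)^{-1}\sum_t(x_{t+1}x_t^\top+x_tx_{t+1}^\top)$. Call the results $Y_0,Y_1,Y_1',\ldots,Y_R,Y_R'$. Put
\begin{gather*}
\wh a=\frac{\tr Y_0}{pq},\qquad \wh\sigma^2=\frac{\tr\{(Y_1-\wh aI)(Y_1'-\wh aI)\}}{pq},\\
\wh g_r(H,H')=\wh\sigma^{-2}\tr\{(Y_r-\wh aI)H(Y_r'-\wh aI)H'\}.
\end{gather*}

A \emph{cell} is a product $S=S_1\otimes S_2$ with specified factors $0\preceq S_1\preceq I_p$ and $0\preceq S_2\preceq I_q$. It is \emph{active} if $\tr S>N$. Start from the single cell $I_p\otimes I_q$. In round $r=1,\ldots,R$, update every active cell by the two steps below. We describe the column side; the row side is symmetric. Put $s=\tr S_2$, $\Psi(V)=\tr(V\log V)$ and
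\begin{gather*}
\cK=\{V:0\preceq V\preceq I_q,\ \tr V=s\},\qquad \wh\phi(V,V')=\wh g_r(S_1\otimes V,S_1\otimes V')/\tr S_1,\\
\wh F(V)=\Psi(V)-\lambda\wh\phi(V)+\mu\wh\phi(V-S_2).
\end{gather*}

\medskip\noindent\textbf{Step 1 (cleaning).} On each side, start at $V=S_2$ and repeat $\lceil\lambda/\delta\rceil$ times
\begin{equation}\label{cg}
V\leftarrow(1-\delta)V+\delta\arg\min_{U\in\cK}\{\Psi(U)+2(\mu-\lambda)\wh\phi(V,U)-2\mu\wh\phi(S_2,U)\}.
\end{equation}
If $\wh F(S_2)-\wh F(V)\ge\eta^{3/2}s$ on some side, replace $S$ by $S_1\otimes V$ for one such side, and skip Step 2.

\medskip\noindent\textbf{Step 2 (splitting).} On each side, keep the $V$ from Step 1. For symmetric $Z$ put $Z_V=V^{1/2}ZV^{1/2}$ and
\[
\cV(Z)=\tr(VZ^2)-\{\tr(VZ)\}^2/s,\qquad \wh\cD(Z)=\wh\phi\{(Z^2)_V,V\}-\wh\phi(Z_V).
\]
Maximize $\E\{\cV(Z)-\wh\cD(Z)/\gamma\}$ over centred Gaussian symmetric matrices $Z$ with $\E Z^2\preceq I$. This is a semidefinite program in the covariance of $Z$. Draw $\lceil C_0\lambda\rceil$ copies of the optimal $Z$. Each spectral projector $\mathbf 1(Z>\theta)$ gives a candidate $W=V^{1/2}\mathbf 1(Z>\theta)V^{1/2}$, with score
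\[
\frac1s\Big[\min\{\tr W,\tr(V-W)\}-\frac{\wh\phi(W,V-W)}{4\sqrt\gamma}\Big].
\]
Take the candidate with the highest score over both sides. Replace $S$ by the two cells $S_1\otimes W$ and $S_1\otimes(V-W)$.

\medskip
The traces of the cells always sum to $pq$. We abort if $\wh\sigma^2\le0$ when it is needed, or if a cell of trace below one appears. Thus there are at most $pq$ cells, and the running time is polynomial. The convex programs need only be solved to additive accuracy $\delta s$; to lighten the notation we treat them as solved exactly.

Let $S_\alpha=S_{\alpha1}\otimes S_{\alpha2}$ be the final cells. Put $\wh\Pi_\alpha=0$ if $S_\alpha$ is still active, and otherwise
\[
\wh\Pi_\alpha=\mathbf 1(S_{\alpha1}\ge1/2)\otimes\mathbf 1(S_{\alpha2}\ge1/2).
\]
Each $\wh\Pi_\alpha x_t$ is a submatrix series. To forecast, fit a VAR($d$) to each of them by least squares, using one further segment after another gap of length $N$. Let $\wh f_\alpha$ be the fitted predictor, with values in the range of $\wh\Pi_\alpha$. Our forecast is
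\begin{equation}\label{fhat}
\wh f=\max(G,I)^{-1}\sum_\alpha\wh f_\alpha,\qquad G=\sum_\alpha\wh\Pi_\alpha,
\end{equation}
where the maximum acts on the eigenvalues of $G$.

\begin{remark}
Several ingredients are borrowed. Iteration \eqref{cg} is the conditional gradient method with an inexact gradient (Jaggi, 2013). Step 2 combines Gaussian rounding under a matrix constraint (Nemirovski, 2007) with the threshold argument behind Cheeger's inequality. Charging the cost of a split to its smaller side is standard in recursive clustering (Kannan, Vempala and Vetta, 2004). In quantum information a segmentation tree is a protocol of local measurements, and the stopping argument in Lemma \ref{le:node} is adapted from Bennett et al.\ (1999).
\end{remark}

\section{Theoretical properties}

The tree in \eqref{model} is nonrandom and arbitrary. Let $\kappa\ge1$ be a constant. Below, $c$ and $C$ are positive constants that depend on $\kappa$ only.

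\begin{assumption}\label{as:gauss}
The laws of the block series are drawn independently. Given these laws, the block series are independent, centred, stationary and Gaussian. The covariance matrix of $(x_1^\top,\ldots,x_j^\top)^\top$ has eigenvalues in $[1/\kappa,\kappa]$ for every $j$. Each block series has $\beta$-mixing coefficient at most $\kappa e^{-j/\kappa}$ at lag $j$.
\end{assumption}

\begin{assumption}\label{as:dyn}
For some unknown $a\in\mathbb R$ and $\sigma\ge1/\kappa$, the $m_k\times m_k$ matrices $\Xi_k=(\Gamma_k-aI)/\sigma$ satisfy $\E\Xi_k=0$, $\E\Xi_k^2=I$ and
\[
0\le\E\tr(\Xi_kH\Xi_kH)\le\|H\|_F^2/2\qquad\text{for all symmetric $H$ with $\tr H=0$}.
\]
\end{assumption}

The displayed condition ties the entries of a block together, and it is vacuous for scalar blocks. For blocks of any sizes, Assumption \ref{as:dyn} holds if the eigenvalues of all the $\Gamma_k$ are i.i.d.\ with variance $\sigma^2$ and the eigenvectors are independent of them and uniformly distributed. The middle term then equals $2\|H\|_F^2/(m_k+2)$. Different blocks may have identical dynamics. For instance, both assumptions hold with an absolute $\kappa$ in the \emph{sign model}, where each block is a scalar AR(1) series with unit variance and the coefficients are independent and uniform on $\{-1/2,1/2\}$.

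All probabilities below refer jointly to the dynamics, the data and the draws in Step 2.

\begin{theorem}\label{th:seg}
Let \eqref{model} and Assumptions \ref{as:gauss} and \ref{as:dyn} hold. Let $c_0$ be small enough in terms of $\kappa$, and let $T\ge(2R+1)(2N+1)$. With probability at least $1-\eps$, the procedure returns projectors $\wh\Pi_\alpha$ of rank at most $4N$, and there is an assignment $k\mapsto\alpha(k)$ of the blocks such that
\[
\frac1{pq}\sum_\alpha\|\wh\Pi_\alpha-E_\alpha\|_F^2\le\eps,\qquad E_\alpha=\sum_{k:\alpha(k)=\alpha}\Pi_k .
\]
Both $N$ and the required sample size are at most $Cn\,m^{10}\{\log^3(pq)/\eps\}^{300}$.
\end{theorem}

To measure forecast accuracy, take an independent copy of the series with the same dynamics. Let $z$ stack its first $d$ values, and write $\E(x_{d+1}\mid z)=\Phi z$. The excess mean squared error per entry of a rule $f$ is
\[
\cR(f)=(pq)^{-1}\E_z\|f(z)-\Phi z\|^2 .
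\]

\begin{theorem}\label{th:for}
Under the conditions of Theorem \ref{th:seg}, let the further segment have length at least $Cd^3N/\eps$. Then $\cR(\wh f)\le Cd\eps$ with probability at least $1-2\eps$.
\end{theorem}

The factor $n$ cannot be reduced, whatever the computing time.

\begin{theorem}\label{th:low}
Consider the sign model with $d=1$, and let $n$ exceed an absolute constant. For every rule $\wh f$ fitted to $T$ observations there is a segmentation tree for which
\[
\cR(\wh f)\ge c\min(1,n/T)
\]
with probability at least $1/8$.
\end{theorem}

\begin{remark}
(i) For fixed $m$, $d$, $\kappa$ and small fixed $\eps$, Theorems \ref{th:for} and \ref{th:low} place the sample size between $cn$ and $n\log^{O(1)}n$. The upper bound does not involve the tree.

(ii) The exponents are large and have not been optimized, and the two bounds do not match in $\eps$. The procedure settles what is possible in polynomial time. We do not propose these tuning constants for data of moderate size.

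(iii) Theorem \ref{th:seg} recovers unions of blocks that are small enough to be fitted. It does not recover each block. The one-pass theory of Han et al.\ does so, and it also allows fixed dynamics, non-Gaussian series and invertible transformations. We leave those extensions open for recursions at sample size near $n$.
\end{remark}

\section{Examples}

\begin{example}\label{ex:rows}
Split the matrix into its rows, and then split row $i$ along the columns of its own orthogonal matrix $O_i$. These two passes already use $pq(q-1)/2$ parameters. They yield Theorem \ref{th:low}.
\end{example}

\begin{example}
Let $p=q=n$. Remove one column, then one row, then another column, and so on, and split each removed strip in a basis of its own. This staircase has depth of order $n$. Splitting off the second column at the root would disturb only the first row strip, so it is almost a valid first split. Theorems \ref{th:seg} and \ref{th:for} require no separation between such a split and the true one.
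\end{example}

\begin{example}
Let $p=q=n$ be a power of two. Halve the column space and the row space alternately until the blocks are scalar, using a new subspace at each node. Call the least number of terms in a representation $F=\sum_jF_{1j}\otimes F_{2j}$ the \emph{Kronecker rank} of $F$.
\end{example}

\begin{proposition}\label{pr:kron}
There is a tree of the last type such that, in the sign model with $d=1$ and with probability at least $0.99$, every linear rule $z\mapsto Fz$ of Kronecker rank at most $r$ satisfies
\[
\cR(F)\ge\frac14\Big\{1-\frac{C\sqrt{r\log n}}n\Big\}.
\]
\end{proposition}

The zero forecast has $\cR=1/4$. A matrix AR(1) model has $r=1$. A one-pass model with invertible $A,B$ and VAR(1) blocks of at most $M$ entries has $r\le n\sqrt M$, because either all its row groups or all its column groups have size at most $\sqrt M$. Hence these models gain asymptotically nothing here when $M=o(n^2/\log^2n)$, even with infinite data. In contrast, \eqref{fhat} attains $\cR\to0$ in probability from $n\log^{O(1)}n$ observations.

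\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bandeira, A.S., Lucca, K., Nizi\'c-Nikolac, P. and van Handel, R. (2025). Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.

Bennett, C.H., DiVincenzo, D.P., Fuchs, C.A., Mor, T., Rains, E., Shor, P.W., Smolin, J.A. and Wootters, W.K. (1999). Quantum nonlocality without entanglement. \emph{Phys. Rev. A} 59, 1070--1091.

Cai, Y. and Li, P. (2020). Identification of matrix joint block diagonalization. arXiv:2011.01111.

Chang, J., Guo, B. and Yao, Q. (2018). Principal component analysis for second-order stationary vector time series. \emph{Ann. Statist.} 46, 2094--2124.

Chen, R., Xiao, H. and Yang, D. (2021). Autoregressive models for matrix-valued time series. \emph{J. Econometrics} 222, 539--560.

de la Pe\~na, V.H. and Gin\'e, E. (1999). \emph{Decoupling}. Springer.

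Gao, Z. (2020). Segmenting high-dimensional matrix-valued time series via sequential transformations. arXiv:2002.03382.

Han, Y., Chen, R., Zhang, C.-H. and Yao, Q. (2021). Simultaneous decorrelation of matrix time series. arXiv:2103.09411.

Jaggi, M. (2013). Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{Proc. ICML}.

Kannan, R., Vempala, S. and Vetta, A. (2004). On clusterings: good, bad and spectral. \emph{J. ACM} 51, 497--515.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. \emph{SIAM J. Matrix Anal. Appl.} 32, 605--620.

Nemirovski, A. (2007). Sums of random symmetric matrices and quadratic optimization under orthogonality constraints. \emph{Math. Program.} 109, 283--317.

Puchkin, N. and Rakhuba, M. (2024). Dimension-free structured covariance estimation. arXiv:2402.10032.

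Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

Tsiligkaridis, T. and Hero, A.O. (2013). Covariance estimation in high dimensions via Kronecker product expansions. \emph{IEEE Trans. Signal Process.} 61, 5347--5360.

Virta, J. and Nordhausen, K. (2017). Blind source separation of tensor-valued time series. arXiv:1703.10381.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{J. Econometrics} 208, 231--248.
\par\endgroup

\appendix
\section{Proofs}

If $pq\le N$, the procedure returns $I$ and Theorem \ref{th:seg} is trivial. Until that theorem is proved we assume $pq>N$. Then $n\ge m^{10}\eta^{-35}$, $R\le n$ and $\lambda\asymp\log n$. We use freely that $\lambda^3\eta^{1/8}=c_0^{1/8}\eps$ is small; in particular $\mu\ge\lambda$.

Mixing coefficients are subadditive over independent blocks. Given the dynamics, the joint law of the segments is therefore within $(2R+2)pq\kappa e^{-N/\kappa}\le\eps/4$ of the product law in total variation. We pay this probability once and treat the segments as conditionally independent.

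Put $h_k(H)=\tr(\Pi_kH)/m_k$. Split $\Pi_kH\Pi_k$ into its scalar and traceless parts, which are orthogonal for $g_k$. Assumption \ref{as:dyn} then gives
\begin{gather}
m_kh_k(H)^2\le g_k(H)\le\tfrac12m_kh_k(H)^2+\tfrac12\|\Pi_kH\Pi_k\|_F^2\le\|\Pi_kH\Pi_k\|_F^2,\label{g1}\\
0\le g_k(H,H')\le\tr(\Pi_kH)\qquad\text{if }H\succeq0\text{ and }0\preceq H'\preceq I.\label{g2}
\end{gather}
We write $\phi$, $F$ and $\cD$ for the quantities of Section \ref{sec:est} with $g$ in place of $\wh g_r$. We shall also use the following bound (Tropp, 2012). A Gaussian or Rademacher series $\sum_i\xi_iA_i$ of symmetric $D\times D$ matrices, with $v=\|\sum_iA_i^2\|$, satisfies
\begin{equation}\label{tropp}
\mathbb P\Big(\Big\|\sum_i\xi_iA_i\Big\|\ge u\Big)\le2De^{-u^2/(2v)}.
\end{equation}

\subsection{Estimating the quadratic form}

\begin{lemma}\label{le:self}
For $n\le N_0\le pq$, let $\mathcal H$ be the set of $H=H_1\otimes H_2$ with symmetric factors, $\|H_1\|_F=\|H_2\|_F=1$ and $\|H\|^2\le1/N_0$. Then
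\[
\E\sup_{H\in\mathcal H}|\tr(\Xi H\Xi H)-g(H)|\le Cm\lambda^2\zeta,\qquad\zeta=(n/N_0)^{1/10}.
\]
\end{lemma}

\begin{proof}
We have $\|\Xi_k\|\le2\kappa^2$. After scaling we may assume $\|\Xi_k\|\le1$, and we may assume $\zeta\le1/2$. Expand $\tr(\Xi H\Xi H)$ over pairs $(k,l)$. Symmetrize the terms with $k=l$. Decouple and then symmetrize those with $k\ne l$ (de la Pe\~na and Gin\'e, 1999, Theorem 3.1.1). It suffices to bound
\[
\E\sup_{\mathcal H}\Big|\sum_{k,l}\xi_k\xi_l'f_{kl}(H_1,H_2)\Big|,\qquad f_{kl}=\omega_{kl}\tr(\Xi_kH\Xi_l'H^\top).
\]
Here $\xi_k,\xi_l'$ are independent signs, $\omega_{kl}\in\{0,1\}$, and $\Xi_k,\Xi_l'$ are fixed contractions supported on their blocks. Put
\[
u_{kl}=\|P_kH_1P_l\|_F,\quad v_{kl}=\|Q_kH_2Q_l\|_F,\quad w_l=\sum_ku_{kl}^2v_{kl}^2=\|H_1P_l\|_F^2\|H_2Q_l\|_F^2 .
\]
Then $|f_{kl}|\le u_{kl}^2v_{kl}^2$, $\sum_lw_l=1$ and $w_l\le m/N_0$. Since $\|H_i\|^2\ge1/n$ for both factors, we also have $\|H_i\|^2\le n/N_0$.

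\emph{Level sets.} Let $z_1,\ldots,z_j$ be independent $N(0,H_1^2)$ vectors, with $j=\lceil C\lambda\rceil$. By Bernstein's inequality, with positive probability $j^{-1}\sum_i\|z_i\|^2\le2$ and, for all $l$, the average $j^{-1}\sum_i\|P_lz_i\|^2$ is within a factor two of $\|H_1P_l\|_F^2$. Round such vectors to a grid of mesh $n^{-10}$, and do the same for $H_2$. In this way we assign to each $H$ a vector $\wt w$ of powers of two, taken from a fixed family of size $\exp(Cn\lambda^2)$, with
\[
\max(w_l,n^{-4})\le\wt w_l\le C(w_l+n^{-4}).
\]
The set $J=\{l:\wt w_l=1/M\}$ has at most $CM$ elements, and it is empty unless $cN_0/m\le M\le n^4$. There are $O(\lambda)$ such values of $M$. We fix one and show that the sum over $l\in J$ contributes at most $Cm\lambda\zeta$.

Let $\tau^2=\zeta^{-4}/M$ and $\chi(u)=\min(1,\tau^2/u^2)$, which is $(2/\tau)$-Lipschitz. Divide $f_{kl}$ into three parts according to
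\[
1=\chi(u_{kl})\chi(v_{kl})+\{1-\chi(u_{kl})\}+\chi(u_{kl})\{1-\chi(v_{kl})\}.
\]

\emph{The first part.} Fix $l$. The coefficients of the Rademacher sum $\sum_k\xi_kf_{kl}\chi(u_{kl})\chi(v_{kl})$ are at most $\tau^4$ in absolute value. If $w_l\le1/M$, their squares therefore sum to at most $\tau^4/M$. The sum is an $n^C$-Lipschitz function of $(H_1P_l,H_2Q_l)$, which lies in a bounded set of dimension at most $2mn$. By Hoeffding's inequality and a net of mesh $n^{-C}$, its expected supremum over $l$ and over $H$ with $w_l\le1/M$ is at most $C\tau^2(mn\lambda/M)^{1/2}$. Multiplying by $|J|\le CM$ gives
\[
C\zeta^{-4}(mn\lambda/M)^{1/2}\le Cm\lambda\zeta .
\]

\emph{The second part.} Here we condition on $\xi$. Consider the seminorm $\max_{k,l}\|P_kH_1P_l\|_F$. Its mean at a standard Gaussian matrix is at most $Cm\sqrt\lambda$. The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) bounds the log covering number of the Euclidean unit ball at radius $u$ by $C(\text{mean}/u)^2$. So that ball can be partitioned into $\exp(Cm^2\lambda\zeta^2M)$ sets of diameter at most $\zeta\tau$. Do the same for $H_2$. Partition $\mathcal H$ into classes according to these two partitions and the value of $\wt w$.

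Fix a class and a member $\wt H_1\otimes\wt H_2$ of it, with quantities $\wt u_{kl},\wt v_{kl}$. For every $H$ in the class,
\begin{equation}\label{net}
\big|\{1-\chi(u_{kl})\}f_{kl}(H_1,H_2)-\{1-\chi(\wt u_{kl})\}f_{kl}(\wt H_1,H_2)\big|\le C\zeta u_{kl}^2v_{kl}^2 .
\end{equation}
Indeed, both terms vanish unless $\max(u_{kl},\wt u_{kl})>\tau$. In that case $u_{kl}>\tau/2$, so $\|P_k(H_1-\wt H_1)P_l\|_F\le2\zeta u_{kl}$, while $\chi$ changes by at most $2\zeta$. The errors \eqref{net} sum to at most $C\zeta$.

What remains is $\sum_{l\in J}\xi_l'\langle H_2,\mathcal M_lH_2\rangle$. Here $\mathcal M_l$ is the fixed self-adjoint operator on $q\times q$ matrices with quadratic form $\sum_k\xi_k\{1-\chi(\wt u_{kl})\}f_{kl}(\wt H_1,\cdot)$. Let $b_l=\|\wt H_1P_l\|_F^2\le mn/N_0$, and let $\mathcal Q_l$ be the projector $H_2\mapsto H_2Q_l$. Then $-b_l\mathcal Q_l\preceq\mathcal M_l\preceq b_l\mathcal Q_l$, which implies $\mathcal M_l^2\preceq b_l^2\mathcal Q_l$. The partial trace of $(\wt H_1^2\otimes I)\sum_l\Pi_l$ over the first factor gives $\sum_lb_lQ_l=I$. Hence $\|\sum_l\mathcal M_l^2\|\le mn/N_0$. By \eqref{tropp}, the supremum over the class has mean at most $C(\lambda mn/N_0)^{1/2}$.

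On the class, \eqref{net} gives $|\langle H_2,\mathcal M_lH_2\rangle|\le Cw_l\le C/M$ for $l\in J$. By the bounded differences inequality, the supremum is sub-Gaussian about its mean with variance proxy $C/M$. The maximum over all classes therefore has mean at most
\[
C(\lambda mn/N_0)^{1/2}+C(m^2\lambda\zeta^2+n\lambda^2/M)^{1/2}\le Cm\lambda\zeta .
\]

\emph{The third part} is treated like the second, with the two factors exchanged. The extra weight $\chi(u_{kl})$ is replaced by $\chi(\wt u_{kl})$, at a total cost of at most $C\zeta$.
\end{proof}

\begin{lemma}\label{le:oracle}
With probability at least $1-\eps/2$, in every round, for every active cell and on both sides,
\begin{equation}\label{oracle}
|\wh\phi(V,V')-\phi(V,V')|\le\delta s
\end{equation}
for all symmetric $V,V'$ of operator norm at most $1$ and squared Frobenius norm at most $s$.
\end{lemma}

\begin{proof}
Let $c'$ be a small constant. Independence of the blocks gives $\E(\wh a-a)^2\le Cm/(pq)$. Hence $|\wh a-a|\le c'\delta$ with probability at least $1-\eps/8$. We work on this event.

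\emph{Sampling error.} Condition on the dynamics, on $Y_0$ and on the earlier rounds, so that the cell is fixed. Rotate the rows so that $S_1=\operatorname{diag}(\theta_i)$. Let $Y_{ij}$, $Y_{ij}'$ and $\Gamma_{ij}$ be the $q\times q$ blocks of $Y_r-\wh aI$, $Y_r'-\wh aI$ and $\Gamma-\wh aI$. We claim that, for fixed $q\times q$ matrices $K_{ij}$,
\begin{equation}\label{chaos}
\E\Big\|\sum_{i,j}(Y_{ij}-\Gamma_{ij})\otimes K_{ij}\Big\|\le C\lambda\sqrt{n/N}\,K,\qquad K^2=\sum_{i,j}\|K_{ij}\|^2 .
\end{equation}
Write $Y_r=\mathbf XD\mathbf X^\top/N$, where the columns of $\mathbf X$ form the segment and $\|D\|\le1$. Let $\mathbf X'$ be an independent copy of $\mathbf X$. By Jensen's inequality we may replace the mean of $Y_r$ by $\mathbf X'D\mathbf X'^\top/N$. After the rotation $(\mathbf X\pm\mathbf X')/\sqrt2$, the left side of \eqref{chaos} is at most twice the same expression with $\mathbf XD\mathbf X'^\top/N$ in place of $Y_r-\Gamma$. Both $\mathbf X$ and $\mathbf X'D$ have covariance at most $\kappa I$. By Jensen's inequality again we may replace them by matrices of independent $N(0,\kappa)$ entries. This leaves
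\[
\frac{2\kappa}N\,\E\Big\|\sum_{t,i,j,u,v}\xi_{tiu}\xi_{tjv}'\,e_ue_v^\top\otimes K_{ij}\Big\|,
\]
with independent standard Gaussian $\xi,\xi'$.

The iterated noncommutative Khintchine inequality (Bandeira et al., 2025, Theorem 2.4) states that, when all dimensions are at most $n^C$,
\[
\E\Big\|\sum_{\iota,\nu}\xi_\iota\xi_\nu'A_{\iota\nu}\Big\|\le C\lambda\max\Big\{\Big\|\sum A_{\iota\nu}A_{\iota\nu}^\top\Big\|^{\frac12},\Big\|\sum A_{\iota\nu}^\top A_{\iota\nu}\Big\|^{\frac12},\|(A_{\iota\nu})_{\iota,\nu}\|,\|(A_{\iota\nu})_{\nu,\iota}\|\Big\}.
\]
In our case the first two terms are at most $\sqrt{(N+1)q}\,K$. The two block matrices are block diagonal in $t$, and each diagonal block has norm at most $qK$. Since $N\ge n$, this proves \eqref{chaos}.

Apply \eqref{chaos} conditionally on $Y_r'$ with $K_{ij}=\theta_i\theta_jY_{ij}'$. Then apply it to $Y_r'$ with $K_{ij}=\theta_i\theta_j\Gamma_{ij}$. Since $q\le N$, we have $\E\|Y_{ij}'\|^2\le C$, and so
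\[
\E\Big\|\sum_{i,j}\theta_i\theta_j(Y_{ij}\otimes Y_{ij}'-\Gamma_{ij}\otimes\Gamma_{ij})\Big\|\le C\lambda\sqrt{n/N}\,\|S_1\|_F^2 .
\]
The matrix here is a Gaussian polynomial of degree four. The $L^u$ norm of its operator norm is thus at most $Cu^2$ times the mean (de la Pe\~na and Gin\'e, 1999, Section 3.2). So that operator norm is at most $C\lambda^3\sqrt{n/N}\|S_1\|_F^2\le c'\delta\|S_1\|_F^2$ with probability at least $1-n^{-6}$. There are at most $2n^3$ choices of round, cell and side. Evaluate the quadratic form of this matrix at $V$, and use $\Gamma-\wh aI=\sigma\Xi+(a-\wh a)I$. For all $H=S_1\otimes V$ we obtain
\begin{equation}\label{samp}
|\tr\{(Y_r-\wh aI)H(Y_r'-\wh aI)H\}-\sigma^2\tr(\Xi H\Xi H)|\le Cc'\delta\|H\|_F^2 .
\end{equation}

\emph{Randomness of the dynamics.} For $V$ as in the statement, $\|H\|\le1$ and $\|H\|_F^2\le\tr S$. If $\|H\|_F^2\le c'\delta\tr S$, then $|\tr(\Xi H\Xi H)-g(H)|\le Cc'\delta\tr S$ trivially. Otherwise $H/\|H\|_F$ belongs to the set $\mathcal H$ of Lemma \ref{le:self} with $N_0=c'\delta N$. For this $N_0$ we have $m\lambda^2\zeta\le c'^{-1/10}\lambda^2\eta^{1/5}\delta$. By Markov's inequality the same bound then holds for all such $H$ with probability at least $1-\eps/8$, provided $c_0$ is small.

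Taking $H=I$ in the first round, where $g(I)=pq$, shows that $|\wh\sigma^2-\sigma^2|\le Cc'\delta$. Together with \eqref{samp}, this gives $|\wh\phi(V)-\phi(V)|\le\delta s/2$ when $c'$ is small. Polarization at $(V\pm V')/2$ proves \eqref{oracle}.
\end{proof}

\subsection{Every update makes progress}

\begin{lemma}\label{le:node}
For every active cell there is a node $P\otimes Q$ of the tree such that, after exchanging rows and columns if necessary,
\[
\tr(P^\perp S_1)\le\eta\tr S_1,\qquad\eta s\le\tr(Q^\perp S_2)\le2s/3 .
\]
Each block satisfies $Q_k\preceq Q$, or $Q_k\preceq Q^\perp$, or $P_k\preceq P^\perp$.
\end{lemma}

\begin{proof}
Descend from the root, always to the child with the larger value of $\tr\{(P\otimes Q)S\}$. At a leaf this value is at most $m<(1-\eta)^2\tr S$. So there is a first node at which one of the fractions $\tr(P^\perp S_1)/\tr S_1$ and $\tr(Q^\perp S_2)/\tr S_2$ exceeds $\eta$. Only one fraction changes at each step. The choice of child leaves it at most $1-(1-\eta)/2\le2/3$. Finally, a block either descends from this node or is orthogonal to it. In the second case $P_kP=0$ or $Q_kQ=0$.
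\end{proof}

Define the \emph{energy} of a cell by $e(S)=\Psi(S)+\lambda\{\tr S-g(S)\}$. For $V\in\cK$ and $S'=S_1\otimes V$,
\begin{equation}\label{eF}
e(S')-e(S)+\mu g(S'-S)=\{F(V)-F(S_2)\}\tr S_1 .
\end{equation}

\begin{lemma}\label{le:prog}
Suppose that \eqref{oracle} holds on both sides of an active cell $S$. Let $S'=S_1\otimes V$ be the cleaned cell used in its update. With probability at least $1-n^{-6}$ over the draws in Step 2, one of the following holds.
\begin{itemize}
\item[(a)] The cell is not split, and $e(S')+\mu g(S'-S)\le e(S)-\frac12\eta^{3/2}\tr S$.
\item[(b)] We have $e(S')+\mu g(S'-S)\le e(S)+\eta^2\tr S$, and $S'$ is split as $S^++S^-$ with
\[
b:=\min(\tr S^+,\tr S^-)\ge c\eta\lambda^{-1}\tr S,\qquad g(S^+,S^-)\le4\sqrt\gamma\,b .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Cleaning nearly minimizes $F$.} Since $\mu\ge\lambda$, the function $F-\Psi$ is a convex quadratic. Its derivative at $V$, applied to $U$, is $2(\mu-\lambda)\phi(V,U)-2\mu\phi(S_2,U)$. By \eqref{oracle}, iteration \eqref{cg} evaluates this on $\cK$ with error at most $4\mu\delta s$. Also $\phi(U-V)\le\|U-V\|_F^2\le2s$. By convexity, one iteration turns the gap $\omega=F(V)-\min_{\cK}F$ into at most $(1-\delta)\omega+10\mu\delta^2s$. The initial gap is at most $(n+\lambda)s$, since $s\ge N/n\ge1$. Hence the output satisfies
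\begin{equation}\label{nearmin}
F(V)\le\min_{\cK}F+\eta^2s .
\end{equation}
The estimated gain $\wh F(S_2)-\wh F(V)$ differs from the true gain by at most $6\mu\delta s\le\eta^2s$. So \eqref{eF} gives (a) if Step 2 is skipped. Assume from now on that it is not skipped. Then \eqref{nearmin} gives the first inequality in (b), and on both sides $F(S_2)-F(V)\le(\eta^{3/2}+\eta^2)s$.

\emph{The cleaned factor almost commutes with a true split.} For positive semidefinite $U,U'$,
\begin{equation}\label{hell}
\Psi(U)+\Psi(U')-2\Psi(\bar U)\ge\tfrac12\|U^{1/2}-U'^{1/2}\|_F^2,\qquad\bar U=(U+U')/2 .
\end{equation}
To see this, expand $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ in the eigenbases of $U$ and $\bar U$. This gives $\tr\{U(\log U-\log\bar U)-U+\bar U\}\ge\|U^{1/2}-\bar U^{1/2}\|_F^2$. Add the same bound for $U'$ and use the triangle inequality.

Work on the side, and with the node, supplied by Lemma \ref{le:node}. Apply \eqref{hell} to $S_2$ and $V$, and bound $F$ at their midpoint from below by \eqref{nearmin}. With $\Delta=V-S_2$ we get
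\begin{equation}\label{close}
\|V^{1/2}-S_2^{1/2}\|_F^2\le4\eta^{3/2}s,\qquad\|\Delta\|_F\le4\eta^{3/4}\sqrt s .
\end{equation}
In particular $b_*=\tr(Q^\perp V)=\|Q^\perp V^{1/2}\|_F^2$ lies in $[\eta s/2,\,3s/4]$.

Let $\Sigma=Q-Q^\perp$, $\bar V=(V+\Sigma V\Sigma)/2\in\cK$ and $O=V-\bar V$. Put
\[
\rho^2=\|V^{1/2}-\Sigma V^{1/2}\Sigma\|_F^2=8\|QV^{1/2}Q^\perp\|_F^2 .
\]
Then $\|O\|_F\le\rho$, and \eqref{hell} gives $\Psi(V)-\Psi(\bar V)\ge\rho^2/4$. If $Q_k\preceq Q$ or $Q_k\preceq Q^\perp$, then $Q_kOQ_k=0$. All other blocks have $P_k\preceq P^\perp$. By \eqref{g1} and the Cauchy--Schwarz inequality, every symmetric $U$ thus satisfies
\[
|\phi(O,U)|\le\frac{\|P^\perp S_1P^\perp\|_F^2}{\tr S_1}\,\|O\|_F\|U\|_F\le\eta\rho\|U\|_F .
\]
Now
\[
F(V)-F(\bar V)=\Psi(V)-\Psi(\bar V)-\lambda\phi(O,V+\bar V)+\mu\phi(O,2\Delta-O),
\]
and this is at most $\eta^2s$ by \eqref{nearmin}. Hence
\[
\rho^2/4\le\eta^2s+2\lambda\eta\rho\sqrt s+\mu\eta\rho(2\|\Delta\|_F+\rho).
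\]
Since $\mu\eta=\eta^{1/4}$, \eqref{close} yields $\rho^2\le C\lambda^2\eta^2s$ with an absolute $C$.

\emph{The semidefinite program has a large value.} Let $W_*=V^{1/2}Q^\perp V^{1/2}$. Apply \eqref{g2} to the three types of blocks in Lemma \ref{le:node}. This gives
\[
\cD(Q^\perp)=\phi(W_*,V-W_*)\le\tr(QW_*)+\tr\{Q^\perp(V-W_*)\}+\eta b_*=\rho^2/4+\eta b_*\le C\lambda^2\eta b_* .
\]
Also $\cV(Q^\perp)=b_*(1-b_*/s)\ge b_*/4$. For $C_0$ large, therefore, $\cV(Q^\perp)-\cD(Q^\perp)/\gamma\ge\eta s/16$. By \eqref{oracle}, $|\wh\cD(Z)-\cD(Z)|/\gamma\le\eta^2s$ whenever $\|Z\|\le1$. A standard Gaussian multiple of $Q^\perp$ is feasible, so the program has value at least $\eta s/20$.

A Gaussian polynomial of degree two is at least its mean with probability bounded below by an absolute constant, because its fourth central moment is at most $81$ times its squared variance. By \eqref{tropp}, $\|Z\|^2\le\lambda$ with probability at least $1-2n^{-3}$. So, with probability at least $1-n^{-6}$, some draw has objective at least $\eta s/20$ and $\|Z\|^2\le\lambda$. Divide that draw by $\sqrt\lambda$, which does not change its spectral projectors. It then satisfies
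\[
\|Z\|\le1,\qquad\cV(Z)-\cD(Z)/\gamma\ge c\eta s/\lambda .
\]

\emph{Rounding.} Write $Z=\sum_iz_iv_iv_i^\top$ in an orthonormal eigenbasis. Put $W_i=V^{1/2}v_iv_i^\top V^{1/2}$, $\pi_i=\tr W_i$ and $w_{ij}=\phi(W_i,W_j)$. By \eqref{g2}, $w_{ij}\ge0$ and $\sum_jw_{ij}\le\pi_i$. Moreover $\cD(Z)=\frac12\sum_{i,j}w_{ij}(z_i-z_j)^2\ge0$. Subtract a $\pi$-median from the $z_i$ to obtain $y_i\in[-2,2]$. Then
\[
\Lambda:=\sum_i\pi_iy_i^2\ge\cV(Z)\ge\max\{c\eta s/\lambda,\ \cD(Z)/\gamma\}.
\]
For $\theta\in[-4,4]$, split the indices according to whether $y_i|y_i|>\theta$. Let $b_\theta$ be the $\pi$-mass of the lighter side, and let $c_\theta$ be the sum of the $w_{ij}$ with $i$ above the threshold and $j$ not above it. Then $\int b_\theta\,d\theta=\Lambda$, and
\[
\int c_\theta\,d\theta\le\frac12\sum_{i,j}w_{ij}|y_i-y_j|(|y_i|+|y_j|)\le\{2\cD(Z)\Lambda\}^{1/2}\le\sqrt{2\gamma}\,\Lambda .
\]
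So some $\theta$ has $b_\theta-c_\theta/(4\sqrt\gamma)\ge\Lambda/16$. This split is a candidate in Step 2. On both sides, every score differs from its version with $\phi$ by at most $\delta/\sqrt\gamma\le\eta^2$. The selected candidate thus satisfies $b-g(S^+,S^-)/(4\sqrt\gamma)\ge c\eta\lambda^{-1}\tr S$. Since $g(S^+,S^-)\ge0$, (b) follows.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[\bf Proof of Theorem \ref{th:seg}]
There are at most $Rpq\le n^3$ updates. So, with probability at least $1-\eps$, every update satisfies (a) or (b) of Lemma \ref{le:prog}. Every cell then has trace at least $c\eta N/\lambda\ge1$, and the procedure does not abort.

\emph{Energy.} A split lowers $\sum_\alpha\tr S_\alpha\log_2\tr S_\alpha$ by at least $b$, and this sum stays nonnegative. Hence
\begin{equation}\label{charge}
\sum_{\rm splits}b\le\lambda pq .
\end{equation}
Operator monotonicity of the logarithm gives $\Psi(S^+)+\Psi(S^-)\le\Psi(S')$. A split therefore raises the total energy by at most $2\lambda g(S^+,S^-)\le8\lambda\sqrt\gamma\,b$. The initial energy is $e(I)=0$.

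For $x\in[0,1]$ we have $-x\log x\le(\lambda-1)x(1-x)+(pq)^{-2}$; to check this, divide the interval at $(pq)^{-3}$ and $1/2$. By \eqref{g1}, $\tr\{S(I-S)\}\le\tr S-g(S)$. Hence $e(S)\ge\tr S-g(S)-(pq)^{-1}$ for every cell. Summing the energy changes over all updates gives
\begin{equation}\label{budget}
\sum_{\rm final}\{\tr S_\alpha-g(S_\alpha)\}+\mu\sum_{\rm updates}g(S'-S)+\frac{\eta^{3/2}}2\sum_{\text{type (a)}}\tr S\le\omega pq ,
\end{equation}
where $\omega=8\lambda^2\sqrt\gamma+R\eta^2+(pq)^{-1}\le C\lambda^3\sqrt\eta$. Write $\eps_0=\lambda^3\eta^{1/8}$.

\emph{Little trace stays active.} By \eqref{charge} and \eqref{budget}, the traces of the active cells, summed over all rounds, total at most
\[
2\omega\eta^{-3/2}pq+C\lambda^2pq/\eta\le C\lambda^3pq/\eta .
\]
The total active trace does not increase from round to round. After $R$ rounds it is therefore at most $C\eps_0pq$.

\emph{Most blocks belong to exactly one cell.} Put $h_{\alpha k}=h_k(S_\alpha)\in[0,1]$ and $y_k=(\sum_\alpha h_{\alpha k}^2)^{1/2}$. Initially $y_k=1$, and splitting cannot increase $y_k$. The cleanings of one round increase it by at most $\{\sum h_k(S'-S)^2\}^{1/2}$, where the sum is over the updates of that round. So at the end $y_k\le1+\nu_k$, where $\nu_k$ is the sum of these $R$ increments. By the Cauchy--Schwarz inequality, \eqref{g1} and \eqref{budget},
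\[
\sum_km_k\nu_k^2\le R\sum_{\rm updates}g(S'-S)\le R\omega pq/\mu\le C\eps_0pq .
\]
For the final cells let $u_k=\sum_\alpha h_{\alpha k}(1-h_{\alpha k})$. Since $\|\Pi_kS_\alpha\Pi_k\|_F^2\le m_kh_{\alpha k}$, \eqref{g1} and \eqref{budget} give $\sum_km_ku_k\le2\omega pq$.

Let $\alpha(k)$ maximize $h_{\alpha k}$. If all the other $h_{\alpha k}$ are at most $3/4$, they sum to at most $4u_k$. If not, then $y_k^2>9/8$, so $\nu_k>1/20$ and $\sum_\alpha h_{\alpha k}=u_k+y_k^2\le u_k+C\nu_k^2$. Conservation of the trace gives $\sum_km_k\sum_\alpha h_{\alpha k}=pq=\sum_km_k$. Consequently
\[
\sum_km_k(1-h_{\alpha(k)k})=\sum_km_k\sum_{\alpha\ne\alpha(k)}h_{\alpha k}\le\sum_km_k(4u_k+C\nu_k^2)\le C\eps_0pq .
\]
Since $\|S_\alpha-E_\alpha\|_F^2\le\tr S_\alpha+\tr E_\alpha-2\tr(S_\alpha E_\alpha)$, it follows that $\sum_\alpha\|S_\alpha-E_\alpha\|_F^2\le C\eps_0pq$.

\emph{Passing to projectors.} Let $S_\alpha$ be inactive. Its eigenvalues are at least $1/4$ on the range of $\wh\Pi_\alpha$, and at most $1/2$ on the complement. Hence $\operatorname{rank}\wh\Pi_\alpha\le4\tr S_\alpha\le4N$ and $\|S_\alpha-\wh\Pi_\alpha\|_F^2\le4\tr\{S_\alpha(I-S_\alpha)\}$. For an active cell, $\|S_\alpha-\wh\Pi_\alpha\|_F^2\le\tr S_\alpha$. Adding up,
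\[
\sum_\alpha\|\wh\Pi_\alpha-E_\alpha\|_F^2\le C\eps_0pq=Cc_0^{1/8}\eps\,pq\le\eps pq .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:for}]
Condition on the dynamics and on projectors that satisfy Theorem \ref{th:seg}. Their ranks sum to at most $4pq$. Since $\Phi\operatorname{var}(z)\Phi^\top\preceq\kappa I$, we have $\|\Phi\|\le\kappa$. By \eqref{model}, $E_\alpha\Phi=\Phi(I_d\otimes E_\alpha)$.

Let $f_\alpha$ be the population VAR($d$) predictor of the series $\wh\Pi_\alpha x_t$. It is the $L^2$ projection of $\wh\Pi_\alpha\Phi z$ on the linear functions of $(I_d\otimes\wh\Pi_\alpha)z$. Therefore
\[
\E_z\|f_\alpha-\wh\Pi_\alpha\Phi z\|^2\le\kappa\|\wh\Pi_\alpha\Phi(I_d\otimes\wh\Pi_\alpha^\perp)\|_F^2\le4d\kappa^3\|\wh\Pi_\alpha-E_\alpha\|_F^2 .
\]
A stack of $d+1$ consecutive values of this series has dimension at most $4(d+1)N$. Each unit linear combination of the stack is a scalar Gaussian series whose covariance matrices have norm at most $(d+1)\kappa$. Let $T_1$ be the length of the further segment. By the Hanson--Wright inequality and a net, the sample covariance of the stack has error at most $Cd(dN/T_1)^{1/2}$ in operator norm, with probability at least $1-2e^{-N}$. The fitted coefficient matrix then has error at most $\sqrt\eps$ in operator norm, so $\E_z\|\wh f_\alpha-f_\alpha\|^2\le\kappa\eps\operatorname{rank}\wh\Pi_\alpha$. As $2pqe^{-N}\le\eps$, with probability at least $1-\eps$,
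\begin{equation}\label{leaf}
\sum_\alpha\E_z\|\wh f_\alpha-\wh\Pi_\alpha\Phi z\|^2\le Cd\eps\,pq .
\end{equation}

Let $Lx=(\wh\Pi_\alpha x)_\alpha$ and $L_0x=(E_\alpha x)_\alpha$. Then $L^\top L=G$, $L_0$ is an isometry, and $\|L-L_0\|_F^2\le\eps pq$. Singular values are $1$-Lipschitz in the Frobenius norm, so $\|(I-G)_+\|_F^2\le4\eps pq$. Finally,
\[
\wh f-\Phi z=\max(G,I)^{-1}L^\top(\wh f_\alpha-\wh\Pi_\alpha\Phi z)_\alpha-(I-G)_+\Phi z,
\]
and $\|\max(G,I)^{-1}L^\top\|\le1$. The result follows from \eqref{leaf}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:low}]
Assume $q=n$, and take the trees of Example \ref{ex:rows} with independent Haar matrices $O_i$. Row $i$ is then a VAR(1) series with identity covariance and coefficient $\Phi_i=W_i-I/2$. Here $W_i$ is a uniformly distributed projector whose rank is Binomial$(q,1/2)$, and the rows are independent. The vector $z$ is standard Gaussian for every tree. Let $\wh\Phi$ be the $L^2$ projection of $\wh f$ on the linear rules. Then $pq\,\cR(\wh f)\ge\sum_i\|\wh\Phi_{ii}-\Phi_i\|_F^2$.

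Fix $i$, and condition on the other rows and on the rank $r$ of $W_i$. With probability at least $1/2$ we have $q/4\le r\le3q/4$. The Kullback--Leibler divergence between the laws of the row under $W$ and $W'$ is $\frac23(T-1)\|W-W'\|_F^2$.

At least half of the $(q-r)\times r$ sign matrices $M$ have $\|M\|\le C\sqrt q$. A greedy choice among them gives $e^{cq^2}$ matrices at mutual Frobenius distance at least $cq$. Let $W_M$ be the projector on the graph of $uM/\sqrt q$, where $u^2=c_1\min(1,q/T)$. The map from a matrix to the projector on its graph is bi-Lipschitz in the Frobenius norm on a small operator-norm ball. So the squared distances between the $W_M$ are of order $u^2q$.

For $c_1$ small, Fano's inequality shows that under the uniform prior on $\{W_M\}$ every estimator has squared error at least $cu^2q$ with probability at least $1/2$. The uniform law on the projectors of rank $r$ is a mixture of rotated copies of this prior. Hence each row has squared error at least $cu^2q$ with probability at least $1/4$. It follows that at least $p/8$ rows have such an error with probability at least $1/8$. The same bound then holds for some fixed $O_1,\ldots,O_p$.
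\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr:kron}]
Choose each halving uniformly and independently. Write $\Pi_k=b_kb_k^\top\otimes a_ka_k^\top$ and $\Phi=\frac12\sum_k\xi_k\Pi_k$, with independent signs $\xi_k$. Rearranging the entries turns Kronecker rank into ordinary rank, and turns $2\Phi$ into
\[
\Theta=\sum_k\xi_k(b_k\otimes b_k)(a_k\otimes a_k)^\top,\qquad\|\Theta\|_F^2=n^2 .
\]
The three pairings of four signs give
\[
\E_\xi\tr\{(\Theta\Theta^\top)^2\}\le\sum_{k,l}(b_k^\top b_l)^4+\sum_{k,l}(a_k^\top a_l)^4+n^2 .
\]
If a row split separates $k$ and $l$, then $b_k^\top b_l=0$. Suppose that a column split separates them, at a node whose row space has dimension $p'$. Then $b_k$ and $b_l$ are, up to sign, independent uniform unit vectors of that space, so $\E(b_k^\top b_l)^4\le3/p'^2$. For given $k$ and a given node there are at most $p'^2$ such $l$. The same argument applies to the $a_k$. Hence some tree has $\E_\xi\tr\{(\Theta\Theta^\top)^2\}\le Cn^2\log n$.

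By Markov's inequality, $\tr\{(\Theta\Theta^\top)^2\}\le Cn^2\log n$ with probability at least $0.99$, for a larger $C$. On this event the $r$ largest squared singular values of $\Theta$ sum to at most $Cn\sqrt{r\log n}$. Since $\cR(F)=\|F-\Phi\|_F^2/n^2$, the Eckart--Young theorem completes the proof.
\end{proof}

\end{document}
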